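\documentclass[11pt]{article}
\usepackage{fullpage,amsfonts,amssymb,amsmath,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\bra}[1]{\langle #1 \rvert}
\newcommand{\nrm}[1]{\lVert #1 \rVert}
\newcommand{\tdots}{\,..\,}
\newcommand{\Ex}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{Nearly linear quantum query lower bound for local exploration of shallow DAGs, with applications to dynamic programming and size estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider searching a layered directed acyclic graph (DAG) of bounded degree, given its root and a black box that lists the children and the parents of a vertex. The parents need not be reachable from the root. If $T$ vertices are reachable, a classical search that remembers the visited vertices makes $O(T)$ queries. For trees of depth $n$, and for DAGs in which every vertex is reachable, $O(\sqrt{nT})$ quantum queries suffice.

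We prove that this speedup does not extend to general DAGs. For every $\epsilon>0$ and all large $T$, detecting a reachable marked vertex takes $T^{1-\epsilon}$ quantum queries, already at depth $2^{O(1/\epsilon)}\log T$. Thus, the quantum query complexity is $T^{1-o(1)}$ whenever the allowed depth is $\omega(\log T)$. The proof combines an adversary argument with the reversible pebble game.

The same method gives three further results:
\begin{itemize}
\item For every $\epsilon>0$ there is a $\delta>0$ such that black-box dynamic programming over the subsets of an $n$-element set, with at most $T=2^{\delta n}$ reachable subsets, requires $\Omega(T^{1-\epsilon})$ quantum queries.
\item At depth $n=\omega(\log T)$, distinguishing at most $T$ reachable vertices from at least $2^{n/2}$ takes $T^{1-o(1)}$ quantum queries. Hence the DAG size estimation algorithm of Ambainis and Kokainis needs its assumption that every vertex is reachable.
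\item If vertices can be addressed only by paths from the root, and in-degrees are unrestricted, the complexity of search at out-degree 2 is $\tilde\Theta(\min\{T,2^{n/2}\})$ for all $T$ and $n$.
\end{itemize}
\end{abstract}

\section{Introduction}

When different sequences of choices lead to the same state, a classical search procedure stores that state in a table and expands it only once. This is what distinguishes dynamic programming from plain recursion. It also appears as duplicate detection in planning and model checking, and as transposition tables in game playing. The search space becomes a DAG, and the cost is the number $T$ of distinct states reachable from the start. This number can be far smaller than the number of paths.

For trees, quantum algorithms give an almost quadratic speedup. Building on the quantum walk of Belovs \cite{Belovs}, Montanaro \cite{Montanaro} detects a marked vertex in an unknown tree of size $T$ and depth $n$ with $O(\sqrt{nT})$ queries. Ambainis and Kokainis \cite{AK} estimate the size of such a tree at a similar cost and use the estimates for backtracking and game trees. Their size estimation also works for layered DAGs, if the black box lists parents as well as children and every vertex is reachable from the root. In that model, Belovs's walk detects a marked vertex of a bounded-degree DAG with $O(\sqrt{nT})$ queries. It may therefore seem that the quadratic speedup is compatible with keeping a table.

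However, that model supplies information which a search procedure usually lacks. The rules of a problem determine the successors of a state, and often its possible predecessors. They do not tell us which predecessors can be reached from the start, since this is an instance of the problem being solved. Without that information, the two obvious algorithms are classical search, with $O(T)$ queries, and Grover's search \cite{Grover} over paths, with $O(2^{n/2})$ queries at out-degree 2. Can their savings be combined, giving $\sqrt T\,n^{O(1)}$ queries, or at least $T^{1-\epsilon}n^{O(1)}$?

Earlier work leaves this open. Ambainis et al.\ \cite{ABIKPV} speed up dynamic programming over all $2^n$ subsets to $O^*(1.817^n)$. Glos et al.\ \cite{GKMV} extend this to lattices and prove a limitation of that particular algorithm. Ronagh \cite{Ronagh} proves a square-root lower bound in a query model for dynamic programming. These results measure the cost against the whole state space. Linear lower bounds for connectivity follow from parity \cite{DHHM}, but the hard graphs have paths of linear length. For depth $T^{o(1)}$, we know of no earlier lower bound above $T^{1/2+o(1)}$.

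We answer the question in the negative. Our main result is

{\bf Lower bound for DAG search.} For every $\epsilon>0$ and all large $T$, searching DAGs with at most $T$ reachable vertices and depth $2^{O(1/\epsilon)}\log T$ requires $T^{1-\epsilon}$ quantum queries. This holds with in-degrees and out-degrees at most 2, and with a black box that lists all parents, reachable or not. In particular, no algorithm makes $T^{1-\epsilon}2^{o(n)}$ queries for a fixed $\epsilon>0$. At any depth $\omega(\log T)$, classical search is optimal up to a factor of $T^{o(1)}$.

The construction behind this bound gives three more results.

{\bf Dynamic programming over subsets.} The hard instances can be taken to be induced subgraphs of the directed hypercube, which is the setting of \cite{ABIKPV}. Hence no black-box method speeds up all pruned dynamic programs over subsets by a fixed power of the number of subsets that they visit.

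{\bf Size estimation.} At depth $n=\omega(\log T)$, one needs $T^{1-o(1)}$ quantum queries to tell whether at most $T$ or at least $2^{n/2}$ vertices are reachable. Thus, the reachability assumption in \cite{AK} cannot be dropped, even if a very rough estimate is enough.

{\bf Search with path queries.} Suppose that the algorithm specifies each vertex by a path from the root and receives its name. For out-degree 2 and unrestricted in-degree, we show that the better of the two obvious algorithms is then optimal up to polylogarithmic factors, at every depth.

All of these are query lower bounds in terms of the number of \emph{reachable} vertices. The graphs in our main construction also have many unreachable vertices.

To prove the main result, we hide a path in a random DAG by redirecting all other edges that enter the path, and we mark its endpoint. Noticing the missing edges is hard for the same reason as testing surjectivity. Here we adapt the argument of Beame and Machmouchi \cite{BM}, which uses the adversary method \cite{Ambainis}. This cannot be the whole proof. Positive instances have certificates of size $n+1$ and negative ones of size $T$, so adversary arguments with nonnegative weights stop at $O(\sqrt{nT})$ \cite{SS}.

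To get past this barrier, we give the vertices random names, as in \cite{CCDFGS}, and record the known names by Zhandry's technique \cite{Zhandry}. A quantum algorithm may know a name and forget how it got there. This is also the main difficulty in lower bounds for finding a path in a welded tree \cite{CCG}, where recording techniques were recently used \cite{MP,CCCGMP}. Our observation is that the recorded names on the hidden path obey the rules of Bennett's reversible pebble game \cite{Bennett}. To travel a distance of $2^s$, the algorithm must at some moment know $s$ of these names at once. This is unlikely unless it has noticed the missing edges. The same game plays a role in Potechin's lower bound for monotone switching networks for directed connectivity \cite{Potechin}.

\section{Preliminaries}

\subsection{Setting}
\label{sec:setting}

The input is a DAG $\G$ whose vertices are named by binary strings of a fixed length. Some vertices may be marked. Unless stated otherwise, we assume the following:
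\begin{itemize}
\item The vertices are arranged in layers $0,1,\ldots$, and each edge leads from a layer to the next one. The \emph{depth} is the index of the last layer.
\item Every vertex has at most two children and at most two parents.
\item We know the name of a vertex in layer 0, called the root.
\item A black box, given a string $x$, tells whether $x$ names a vertex. If so, it also tells whether this vertex is marked and lists its children and its parents.
\end{itemize}
A vertex is \emph{reachable} if a directed path leads to it from the root. In contrast to \cite{AK}, we allow unreachable vertices. Our lower bounds apply, in particular, to algorithms that never ask for parents.

A quantum query maps $\ket{x}\ket{y}$ to $\ket{x}\ket{y\oplus \mathrm{answer}(x)}$. An algorithm alternates queries with arbitrary input-independent unitaries and may use any amount of memory. It must be correct with probability at least $2/3$ on every input that satisfies the promise.

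{\bf Dynamic programming over subsets.} Let $\F$ be a family of subsets of $\{1,\ldots,n\}$ that contains $\emptyset$. The graph $\G(\F)$ has vertex set $\F$ and an edge from $S$ to $S'$ whenever $S'$ is obtained by adding one element to $S$. Its root is $\emptyset$. The full set is reachable if and only if the elements can be ordered so that every prefix belongs to $\F$. If at most $T$ sets are reachable, dynamic programming decides this with at most $nT$ membership queries to $\F$. In general, $\G(\F)$ may have degree up to $n$.

\subsection{Notation}

We write $[a\tdots b]$ for the set of integers from $a$ to $b$, and $[b]$ for $[1\tdots b]$. Symmetric difference is denoted by $\triangle$, and $\log$ is the logarithm to base 2. The norm of a matrix is its operator norm. Throughout the paper,
\begin{itemize}
\item $T$ is an upper bound on the number of reachable vertices;
\item $n$ is an upper bound on the depth.
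\end{itemize}

\subsection{Reversible pebbling}

The reversible pebble game \cite{Bennett} is played on the sites $1,2,\ldots$. A \emph{configuration} is a finite set $\sigma$ of sites, each of which carries a pebble. A \emph{move} replaces $\sigma$ by $\sigma\triangle\{j\}$, and is allowed if $j=1$ or $j-1\in\sigma$. A \emph{play} is a sequence of configurations connected by moves. The reverse of a play is again a play.

We use the following known fact \cite{LTV,CDG}.

\begin{lemma}
\label{lem:pebble}
A play that starts from $\emptyset$ and never has more than $s$ pebbles does not put a pebble on the site $2^s$.
\end{lemma}

\begin{proof}
In Section \ref{sec:pebble}.
\end{proof}

\section{Results and constructions}
\label{sec:results}

\subsection{Results on searching DAGs}

Our main result concerns the following task.

{\bf DAG search.} The input is a DAG $\G$ as in Section \ref{sec:setting}, which is promised to have depth at most $n$ and at most $T$ reachable vertices. The algorithm must decide whether some reachable vertex is marked.

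\begin{theorem}
\label{thm:main}
Let $s\geq 16$, $T\geq 2^{s^2}$ and $n\geq 2^{s+3}\log T$ be integers. Every quantum algorithm for DAG search makes more than
\[ T^{1-16/s} \]
queries. The hard instances have names of $O(\log T)$ bits.
\end{theorem}

\begin{corollary}
\label{cor:main}
The quantum query complexity of DAG search is
\begin{enumerate}
\item at least $T^{1-\epsilon}$, for each fixed $\epsilon\in(0,1)$, all large $T$ and $n\geq 2^{4+16/\epsilon}\log T$;
\item $T^{1-o(1)}$, if $n/\log T\to\infty$ as $T\to\infty$;
\item at least $T/2^{O(\sqrt{\log T})}$, if $n\geq 2^{3+\sqrt{\log T}}\log T$.
\end{enumerate}
There is no $\epsilon>0$ for which it is $O(T^{1-\epsilon}2^{o(n)})$.
\end{corollary}

\begin{proof}
For the first item, take $s=\lceil 16/\epsilon\rceil$. For the other two, take
\[ s=\left\lfloor\min\left\{\log\frac{n}{\log T}-3,\ \sqrt{\log T}\right\}\right\rfloor \]
and recall that $O(T)$ classical queries suffice. For the last claim, apply the first item with $\epsilon/2$ and $n=\Theta(\log T)$, so that $2^{o(n)}=T^{o(1)}$.
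\end{proof}

We first prove a lower bound for an auxiliary problem on graphs of large degree, which we call skeletons. In Section \ref{sec:embed}, we reduce it to DAG search.

\subsection{Hard instances}
\label{sec:hard}

Let $w,a,\ell$ be positive integers, and let $D=2^w$ and $\Delta=2^a$. A \emph{skeleton} has \emph{nodes} $(j,v)$, where $j\in[0\tdots\ell]$ is the \emph{level} and $v\in[D]$. Its \emph{arcs} are the triples $e=(j,v,b)\in[\ell]\times[D]\times[\Delta]$. An instance consists of
\begin{itemize}
\item a function $f$ from arcs to $[D]$, where the arc $e=(j,v,b)$ leads from $(j-1,v)$ to $(j,f(e))$;
\item a \emph{tag} $\nu(j,v)\in\{0,1\}^{2w}$ for each node, with $\nu(0,v)=0^{2w}$ for all $v$;
\item a set $M\subseteq[D]$ with $|M|\leq1$.
\end{itemize}
The instance is \emph{positive} if a directed path leads from level 0 to a node $(\ell,v)$ with $v\in M$. It is accessed by two kinds of queries, which may be made in superposition:
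\begin{itemize}
\item An \emph{arc query} $(e,\tau)$, with $e=(j,v,b)$, returns $(1,f(e),\nu(j,f(e)))$ if $\tau=\nu(j-1,v)$. Otherwise it returns the all-zero string.
\item A \emph{mark query} $(v,\tau)$ returns 1 if $\tau=\nu(\ell,v)$ and $v\in M$. Otherwise it returns 0.
\end{itemize}

\begin{theorem}
\label{thm:skeleton}
Let $\ell=2^s$ for an integer $s\geq1$, and suppose that a number $K$ satisfies
\[ K\geq\max\{100,\ \ell D^{2/s}\},\qquad \Delta\geq48\,\ell^2K^2\ln(300\,\ell D). \]
Then every quantum algorithm that decides whether a skeleton instance is positive makes more than $D/(4K)$ queries.
\end{theorem}

The hard instances are generated in pairs:
\begin{enumerate}
\item Choose $f$ uniformly at random.
\item Choose $v_0\in[D]$ and $b_1,\ldots,b_\ell\in[\Delta]$ uniformly and independently. Put $e_j=(j,v_{j-1},b_j)$ and $v_j=f(e_j)$. We call $\pi=(v_0,b_1,v_1,\ldots,b_\ell,v_\ell)$ the \emph{hidden path}.
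\item For each arc $e=(j,v,b)\neq e_j$ with $f(e)=v_j$, choose $g(e)$ uniformly and independently from $[D]\setminus\{v_j\}$. On all other arcs, put $g(e)=f(e)$.
\end{enumerate}
For all tags $\nu$, the instance $(f,\nu,\emptyset)$ is negative and the instance $(g,\nu,\{v_\ell\})$ is positive. In $g$, the only arc that enters $(j,v_j)$ is $e_j$.

The next lemma says that $\pi$ is hard to guess from $f$. It also says that neither instance reveals where the two differ.

\begin{lemma}
\label{lem:random}
Let $0<\lambda\leq\frac1{2\ell}$ and $\Delta\geq3\lambda^{-2}\ln(300\,\ell D)$. There is a set of \emph{good} functions $f$, of probability at least $0.99$, such that the following hold.
\begin{enumerate}
\item[(a)] For every good $f$ and every arc $e$, we have $\Pr[f(e)\neq g(e)\mid f]\leq 2/D$.
\item[(b)] For every $(g,\pi)$ and every arc $e$, we have $\Pr[f(e)\neq g(e)\mid g,\pi]\leq1/D$.
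\item[(c)] For every good $f$, every integer $s\geq 1$ and every set $R$ of at most $\rho D$ nodes on the levels $1,\ldots,\ell$,
\[ \Pr[\pi\text{ visits at least $s$ nodes of $R$}\mid f]\leq 2\,\ell^s(\rho+2\ell\lambda)^s. \]
\end{enumerate}
\end{lemma}

\begin{proof}
In Section \ref{sec:random}.
\end{proof}

\subsection{Analysis of the hard instances}
\label{sec:overview}

We now prove Theorem \ref{thm:skeleton}, postponing the proofs of two lemmas. Suppose that an algorithm solves the problem with $q\leq D/(4K)$ queries. We use Lemma \ref{lem:random} with $\lambda=1/(4\ell K)$.

{\bf Tag registers.} For each node $z$ on the levels $1,\ldots,\ell$, introduce a register that holds $\nu(z)$. Initially, it is in the uniform superposition $\ket{+}$ over all $D^2$ tags. The query operator $O_{f,M}$ reads the tags from these registers, and the other operations of the algorithm do not touch them. The output distribution is then the same as with uniformly random tags.

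Let $E_z=\ket+\bra+$ act on the register of $z$, and let $F_z=I-E_z$. For a set $R$ of nodes on the levels $1,\ldots,\ell$, put
\[ \Pi_R=\prod_{z\in R}F_z\prod_{z\notin R}E_z. \]
These projectors are mutually orthogonal and sum to $I$. Informally, $R$ is the set of nodes whose tags are known to the algorithm.

{\bf Pebbles.} A set $R$ defines the configuration
\[ \sigma_\pi(R)=\{j\in[\ell]:(j,v_j)\in R\}. \]
Let $\A$ be the family of configurations that can be reached from $\emptyset$ by a play that never has more than $s$ pebbles. By Lemma \ref{lem:pebble}, no member of $\A$ contains $\ell$. Define the projectors
\[ A_\pi=\sum_{R:\ \sigma_\pi(R)\in\A}\Pi_R,\qquad B_\pi=\sum_{R:\ |\sigma_\pi(R)|\geq s}\Pi_R. \]

{\bf Progress measure.} Let $\phi_t$ be the joint state of the algorithm and the tag registers after $t$ queries to $O_{f,\emptyset}$ and the unitary that follows them. If $f$ is not good, we set $\phi_t=0$ instead. Let $\psi_t$ be the corresponding state for $O_{g,\{v_\ell\}}$, with no such modification. Thus, $\phi_t$ is determined by $f$, and $\psi_t$ is determined by $(g,\pi)$. Define
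\[ W_t=\Ex\,\bra{\psi_t}A_\pi\ket{\phi_t}, \]
where the expectation is over $f$, $\pi$ and $g$.

\begin{lemma}
\label{lem:ends}
We have $W_0\geq0.99$ and $|W_q|\leq 2\sqrt2/3<0.95$.
\end{lemma}

\begin{proof}
In Section \ref{sec:ends}.
\end{proof}

\begin{lemma}
\label{lem:step}
For $0\leq t<q$, we have $|W_{t+1}-W_t|\leq 11/D$.
\end{lemma}

\begin{proof}
In Sections \ref{sec:split}--\ref{sec:mark}.
\end{proof}

Together, these lemmas give $0.04\leq 11q/D\leq 11/(4K)\leq 11/400$. This contradiction proves Theorem \ref{thm:skeleton}.

The proof of Lemma \ref{lem:step} considers three ways in which a query can change $W_t$:
\begin{enumerate}
\item It may ask for an arc on which $f$ and $g$ differ. This has amplitude $O(1/\sqrt D)$ in each of the two runs, and the two factors multiply.
\item It may move the configuration into or out of $\A$. Unless a tag is guessed, this requires $s$ pebbles on the hidden path, which has amplitude $O(1/D)$ in the run on $f$.
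\item It may detect the mark. Configurations in $\A$ have no pebble on the marked node, so this requires guessing its tag.
\end{enumerate}
The projector $A_\pi$ is needed for the third case. In $f$, the endpoint of $\pi$ is an ordinary node, and the algorithm can query it with the right tag with amplitude about $1/\sqrt D$.

\subsection{Dynamic programming over subsets}
\label{sec:embed}

We prove Theorem \ref{thm:main} together with its version for the hypercube.

\begin{theorem}
\label{thm:subsets}
Let $s\geq16$, $T\geq2^{s^2}$ and $n$ be integers with $2^{s+3}\log T\leq n\leq T/2$. Suppose that a family $\F$ of subsets of $[n]$ is given by membership queries, and at most $T$ sets are reachable in $\G(\F)$. Deciding whether $[n]$ is reachable requires more than $T^{1-16/s}$ quantum queries.
\end{theorem}

For fixed $s$ and large $n$, this applies with $T=\lfloor2^{\delta n}\rfloor$ and $\delta=2^{-s-3}$.

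\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:subsets}]
We turn a skeleton instance $(f,\nu,M)$ into a family $\F$. We identify $[D]$ with $\{0,1\}^w$ and $[\Delta]$ with $\{0,1\}^a$.

{\bf Construction.} The ground set is divided into \emph{cells} of two elements, labelled 0 and 1. In a set $S$, a cell is \emph{blank} if $S$ contains neither element. It \emph{holds the bit} $\beta$ if $S$ contains only the element $\beta$, and it is \emph{erased} if $S$ contains both. Thus, writing a cell adds one element, and erasing it adds the other.

The cells are grouped into registers. The register $X_0$ has $w$ cells. For $j\in[\ell]$, the register $X_j$ has $3w$ cells and the register $Y_j$ has $a$ cells. We read the contents of $X_j$ as a pair $(v,\tau)\in[D]\times\{0,1\}^{2w}$, with $\tau=0^{2w}$ for $j=0$. Consider the following schedule, in which each step writes or erases one cell and each register is processed from left to right:
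\begin{enumerate}
\item Write $X_0$.
\item For $j=1,\ldots,\ell$, perform \emph{round} $j$: write $Y_j$, write $X_j$, erase $Y_j$, erase $X_{j-1}$.
\item Erase $X_\ell$.
\end{enumerate}
The number of steps equals the size of the ground set,
\[ n_0=2w+2\ell(3w+a). \]
A set of size $i$ is \emph{regular} if its blank and erased cells are exactly those that are blank and erased after $i$ steps. The bits in the other cells are arbitrary. A regular set of size $i$ belongs to $\F$ if it passes the following tests.
\begin{itemize}
\item Suppose that step $i$ writes a cell of $X_j$ with $j\geq1$. Let $X_{j-1}=(v,\tau)$, $Y_j=b$ and $e=(j,v,b)$. We require that $\tau=\nu(j-1,v)$ and that the bits written in $X_j$ form a prefix of $(f(e),\nu(j,f(e)))$.
\item Suppose that step $i$ completes round $\ell$, and let $X_\ell=(v,\tau)$. We require that $\tau=\nu(\ell,v)$ and $v\in M$.
\end{itemize}
Sets that are not regular do not belong to $\F$. The only marked vertex of $\G(\F)$ is the full set.

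{\bf Correctness.} Suppose that round $j$ starts with $X_{j-1}=(v,\nu(j-1,v))$. Any $b$ can be written in $Y_j$, and the rest of the round is then forced. It ends with $X_j=(u,\nu(j,u))$, where $u=f(j,v,b)$. For $j=\ell$, the last step of the round is possible only if $u\in M$. By induction on $j$, the full set is reachable if and only if the skeleton instance is positive.

Every reachable set in round $j$ lies on the chain determined by some pair $(v,b)$. Before round 1 and after round $\ell$, there are at most $D$ reachable sets of each size. Hence at most $(n_0+1)D\Delta$ sets are reachable in total.

A regular set has at most two regular supersets with one more element: two if the next step writes, and one if it erases. Similarly, it has at most two regular subsets with one element less. Thus, $\G(\F)$ is a layered DAG of depth $n_0$ with in-degrees and out-degrees at most 2.

{\bf Query complexity.} Membership of a set in $\F$ is determined by at most one skeleton query, which can be read off from the set. The black box of $\G(\F)$ needs to test at most five sets. Including uncomputation, it can be implemented with 10 skeleton queries. By Theorem \ref{thm:skeleton}, deciding whether the full set is reachable takes more than $D/(40K)$ queries, either to this black box or to the membership oracle.

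{\bf Parameters.} Let $k=\lceil(\log T)/s\rceil$. Then $k\geq s\geq16$ and $\log T\leq k^2$. Put
\[ \ell=2^s,\qquad w=\lfloor\log T\rfloor-11k,\qquad a=9k,\qquad K=2^{3k}. \]
We have $w\geq\frac5{16}\log T-12>0$. Since $\ell\leq2^k$ and $D^{1/s}\leq T^{1/s}\leq2^k$, the first condition of Theorem \ref{thm:skeleton} holds. The second one follows from $\ell^2K^2\leq2^{8k}$ and
\[ 48\ln(300\,\ell D)\leq48(6+k+k^2)\leq2^k. \]
Next, $3w+a\leq3\log T$ gives $n_0+1\leq8\ell\log T=2^{s+3}\log T\leq n$. Since $16k^2\leq 2^k$, the number of reachable sets is at most
\[ 8\cdot2^k k^2\cdot2^{w+9k}\leq2^{w+11k-1}\leq T/2. \]
Finally, $(\log T)/s\geq16$ gives
\[ \log\frac{D}{40K}\geq\log T-14k-7\geq\left(1-\frac{14}s\right)\log T-21\geq\left(1-\frac{16}s\right)\log T. \]
A regular set is determined by its size and the at most $6w+a$ bits that it holds, so it can be named by $O(\log T)$ bits. This proves Theorem \ref{thm:main}.

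For Theorem \ref{thm:subsets}, identify the ground set with $[n_0]$ and add the sets $[n_0+1],\ldots,[n]$ to $\F$. Then $[n]$ is reachable if and only if $[n_0]$ is, and at most $T/2+n\leq T$ sets are reachable.
\end{proof}

{\bf Note.} If the black box also told us whether a given vertex is reachable, we could discard the unreachable parents. The walk of \cite{Belovs} would then solve the same instances with $O(\sqrt{nT})$ queries. For depth between $\omega(\log T)$ and $T^{o(1)}$, this one additional bit changes the complexity from $T^{1-o(1)}$ to $T^{1/2+o(1)}$.

\subsection{Estimating the number of reachable vertices}

If every vertex is reachable, the algorithm of \cite{AK} distinguishes bounded-degree DAGs with at most $T$ edges from those with at least $2T$ edges using $O(\sqrt{nT})$ queries. Without this assumption, even a much larger gap does not help.

\begin{theorem}
\label{thm:size}
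Let $s\geq16$, $T\geq2^{s^2}$ and $n\geq2^{s+4}\log T$ be integers. For DAGs of depth at most $n$ with names of $O(n)$ bits, distinguishing at most $T$ reachable vertices from at least $2^{n/2}$ requires more than $T^{1-16/s}$ quantum queries.
\end{theorem}

\begin{proof}
Use the construction and the parameters of Section \ref{sec:embed}, so that $n_0\leq n/2$. Add a register of $n-n_0$ cells and write it at the end of the schedule, with no new tests. The depth becomes $n$, the degrees are still at most 2, and a query still costs 10 skeleton queries. In a negative instance, none of the new sets is reachable. In a positive instance, all $2^{n-n_0}$ contents of the new register are reachable.
\end{proof}

A classical algorithm solves this problem with $O(T)$ queries, by stopping when it has seen $T+1$ vertices.

\subsection{Search with path queries}

Theorem \ref{thm:main} allows the algorithm to keep the name of a vertex after erasing the path that led to it. If it cannot do so, we get a sharper bound, for all depths. The restriction is similar in spirit to the rooted algorithms of \cite{CCG}.

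A \emph{path query} is a binary word $x$ of length at most $n$. The black box starts at the root and uses the bits of $x$ to choose between the first and the second child. It returns the name of the final vertex and whether it is marked, or reports that the path does not exist. By comparing names, the algorithm can still detect duplicates. In this subsection, we allow arbitrary in-degrees, and the two children of a vertex may coincide.

\begin{theorem}
\label{thm:path}
Let $N=\min\{T,2^{n/2}\}$. For out-degree at most 2 and unrestricted in-degree, the quantum complexity of DAG search with path queries is $O(N)$ and $\Omega(N/\log^9N)$.
\end{theorem}

\begin{proof}
In Section \ref{sec:path}.
\end{proof}

\section{Proof of Lemma \ref{lem:pebble}}
\label{sec:pebble}

We use induction on $s$. The case $s=0$ is clear. Let $s\geq1$ and $h=2^{s-1}$. Suppose that $\emptyset=\sigma_0,\ldots,\sigma_m$ is a play with at most $s$ pebbles and $2h\in\sigma_m$.

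Split each configuration into a lower part, on the sites $1,\ldots,h$, and an upper part. Apart from repetitions, the lower parts form a play. So do the upper parts, when shifted down by $h$.

Let $p<m$ be the last time at which the upper part is empty. The next move puts a pebble on $h+1$, so $h\in\sigma_{p+1}$. Between the times $p$ and $m$, the shifted upper part starts from $\emptyset$ and reaches the site $h$. By the inductive assumption, it has $s$ pebbles at some time $p'>p$. At that time, the lower part is empty.

At all times from $p+1$ to $p'$, the upper part is nonempty, so the lower part has at most $s-1$ pebbles. Read the lower parts backwards, from $p'$ to $p+1$. This is a play that starts from $\emptyset$, uses at most $s-1$ pebbles and reaches the site $2^{s-1}$. It contradicts the inductive assumption. \qed

\section{Properties of random skeletons}
\label{sec:random}

In this section, we prove Lemma \ref{lem:random}.

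\subsection{Good functions}

For $j\in[\ell]$, let $P_j$ be the $D\times D$ stochastic matrix with
\[ P_j[v,u]=\frac{|\{b:f(j,v,b)=u\}|}{\Delta}. \]
Given $f$, the sequence $v_0,\ldots,v_\ell$ is a Markov chain with a uniform start and these transition matrices. Let $\mathbf 1$ be the all-ones vector, let $\mathbf u=\mathbf 1/\sqrt D$ and let $U=\mathbf u\mathbf u^*$. We call $f$ \emph{good} if, for every $j\in[\ell]$,
\begin{itemize}
\item each node on level $j$ is entered by at most $(1+\lambda)\Delta$ arcs;
\item $\nrm{P_j-U}\leq\lambda$.
\end{itemize}
The number of arcs that enter a node is binomial with mean $\Delta$. By the Chernoff bound, it exceeds $(1+\lambda)\Delta$ with probability at most $e^{-\lambda^2\Delta/3}$.

For the second condition, we use the matrix Bernstein inequality.

\begin{theorem}[{\cite[Theorem 1.6]{Tropp}}]
Let $Z_i$ be finitely many independent random $D\times D$ matrices with $\Ex Z_i=0$ and $\nrm{Z_i}\leq L$. If $\nrm{\sum_i\Ex Z_iZ_i^*}\leq V$ and $\nrm{\sum_i\Ex Z_i^*Z_i}\leq V$, then, for every $\lambda>0$,
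\[ \Pr\Bigl[\Bigl\Vert\sum_iZ_i\Bigr\Vert\geq\lambda\Bigr]\leq2D\exp\left(-\frac{\lambda^2/2}{V+L\lambda/3}\right). \]
\end{theorem}

Let $\mathbf e_v$ be the standard basis vectors. Then $P_j-U$ is the sum over $v$ and $b$ of the independent matrices
\[ Z_{v,b}=\frac1\Delta\,\mathbf e_v\left(\mathbf e_{f(j,v,b)}-\frac{\mathbf 1}D\right)^*. \]
They have mean zero and norm at most $1/\Delta$. Moreover,
\[ \sum_{v,b}\Ex Z_{v,b}Z_{v,b}^*=\frac{1-1/D}\Delta\,I,\qquad\sum_{v,b}\Ex Z_{v,b}^*Z_{v,b}=\frac{I-U}\Delta. \]
We can therefore take $L=V=1/\Delta$. Since $\lambda\leq1$, the second condition fails for a given $j$ with probability at most $2De^{-\lambda^2\Delta/3}$. Altogether, $f$ fails to be good with probability at most
\[ 3\ell De^{-\lambda^2\Delta/3}\leq0.01. \]

\subsection{Redirected arcs}

Since $\ell\lambda\leq1/2$, we have
\begin{equation}
\label{eq:power}
(1+\lambda)^\ell\leq e^{\ell\lambda}\leq1+2\ell\lambda\leq2.
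\end{equation}
For a good $f$, all column sums of $P_j$ are at most $1+\lambda$. Induction on $j$ gives
\begin{equation}
\label{eq:flat}
\Pr[v_j=u\mid f]\leq\frac{(1+\lambda)^j}D\leq\frac2D\qquad\text{for all }u\in[D].
\end{equation}
An arc $e=(j,v,b)$ is redirected only if $v_j=f(e)$. This proves (a).

For (b), condition on $\pi$. The functions $f$ and $g$ agree on the arcs of $\pi$. For the other arcs $e$, the pairs $(f(e),g(e))$ are independent and $f(e)$ is uniform. Let $e=(j,v,b)$ be such an arc and let $u\neq v_j$. Then
\[ \Pr[g(e)=u\mid\pi]=\frac1{D-1},\qquad\Pr[g(e)=u,\ f(e)\neq g(e)\mid\pi]=\frac1{D(D-1)}. \]
The ratio is $1/D$. By independence, conditioning on the other values of $g$ does not change it.

\subsection{Visits to a fixed set}

It remains to prove (c). For $i<j$, let $P_{i,j}=P_{i+1}\cdots P_j$. Write each factor as $U$ plus a matrix of norm at most $\lambda$, and expand the product. Since $U^2=U$ and $\nrm U=1$, inequality \eqref{eq:power} gives
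\begin{equation}
\label{eq:product}
\nrm{P_{i,j}-U}\leq(1+\lambda)^{j-i}-1\leq2\ell\lambda.
\end{equation}

Fix levels $1\leq j_1<\cdots<j_s\leq\ell$. Let $H_i$ be the diagonal projector onto $\{v:(j_i,v)\in R\}$. The probability that $\pi$ visits $R$ on all of these levels is
\[ \mathbf u^*P_{0,j_1}H_1P_{j_1,j_2}H_2\cdots P_{j_{s-1},j_s}H_s\mathbf u. \]
By \eqref{eq:flat}, the entries of $\mathbf u^*P_{0,j_1}$ lie between 0 and $2/\sqrt D$. Hence $\nrm{\mathbf u^*P_{0,j_1}H_1}\leq2\sqrt\rho$. We also have $\nrm{H_i\mathbf u}\leq\sqrt\rho$ for each $i$. Together with \eqref{eq:product}, this gives
\[ \nrm{H_iP_{j_i,j_{i+1}}H_{i+1}}\leq\nrm{H_iUH_{i+1}}+2\ell\lambda\leq\rho+2\ell\lambda. \]
The probability is therefore at most $2\rho(\rho+2\ell\lambda)^{s-1}\leq2(\rho+2\ell\lambda)^s$. A union bound over the at most $\ell^s$ choices of levels proves (c). \qed

\section{Analysis of the progress measure}

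We use the notation of Section \ref{sec:overview}.

\subsection{Initial and final values}
\label{sec:ends}

\begin{proof}[Proof of Lemma \ref{lem:ends}]
If $f$ is good, then $\phi_0=\psi_0$. This state lies in the range of $\Pi_\emptyset$, and $\emptyset\in\A$. Thus, $W_0$ is the probability that $f$ is good.

Let $J$ be the projector onto the output ``positive''. Put $p_0=\Ex\nrm{J\phi_q}^2$ and $p_1=\Ex\nrm{J\psi_q}^2$. The algorithm is correct for every choice of tags, so $p_0\leq1/3$ and $p_1\geq2/3$. The projector $A_\pi$ acts only on the tag registers and hence commutes with $J$. By the Cauchy--Schwarz inequality,
\begin{align*}
|W_q|&\leq\Ex\bigl[\nrm{J\psi_q}\,\nrm{J\phi_q}\bigr]+\Ex\bigl[\nrm{(I-J)\psi_q}\,\nrm{(I-J)\phi_q}\bigr]\\
&\leq\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\leq\frac{2\sqrt2}3.\qedhere
\end{align*}
\end{proof}

\subsection{Effect of one query}
\label{sec:split}

We turn to Lemma \ref{lem:step}. Fix $t<q$ and abbreviate
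\[ O_0=O_{f,\emptyset},\qquad O_1=O_{g,\emptyset},\qquad O_2=O_{g,\{v_\ell\}},\qquad\phi=\phi_t,\qquad\chi=O_2\psi_t. \]
The unit vector $\chi$ is determined by $(g,\pi)$. The unitary that follows the query commutes with $A_\pi$ and is the same in both runs. Therefore,
\[ W_{t+1}-W_t=\Ex\,\bra\chi(A_\pi O_0-O_2A_\pi)\ket\phi. \]
We split the operator into three terms:
\begin{equation}
\label{eq:split}
A_\pi O_0-O_2A_\pi=A_\pi(O_0-O_1)+[A_\pi,O_1]+(O_1-O_2)A_\pi,
\end{equation}
where $[A,C]=AC-CA$.

All these operators are block diagonal, with one block for each possible query. Let $\Lambda_{z,\tau}$ be the projector $\ket\tau\bra\tau$ on the tag register of $z$. Since there are $D^2$ tags,
\begin{equation}
\label{eq:guess}
\nrm{\Lambda_{z,\tau}E_z}=\nrm{E_z\Lambda_{z,\tau}}=\frac1D.
\end{equation}

\subsection{Queries to redirected arcs}

The following lemma is the usual estimate of the adversary method \cite{Ambainis}.

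\begin{lemma}
\label{lem:cs}
Let $\phi$ and $\chi$ be vectors of norm at most 1. Suppose that $\phi$ is determined by $f$ and vanishes unless $f$ is good, and that $\chi$ is determined by $(g,\pi)$. Let $Q_x$ be fixed, mutually orthogonal projectors. Let $C_x$ be events with $\Pr[C_x\mid f]\leq\alpha$ for all good $f$ and $\Pr[C_x\mid g,\pi]\leq\beta$ for all $(g,\pi)$. Then
\[ \Ex\sum_x 1_{C_x}\nrm{Q_x\chi}\,\nrm{Q_x\phi}\leq\sqrt{\alpha\beta}. \]
\end{lemma}

\begin{proof}
Conditioning on $f$ gives $\Ex\sum_x1_{C_x}\nrm{Q_x\phi}^2\leq\alpha$. Conditioning on $(g,\pi)$ gives $\Ex\sum_x1_{C_x}\nrm{Q_x\chi}^2\leq\beta$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

Let $Q_e$ project onto the arc queries with the arc $e$ and any $\tau$. The operator $A_\pi(O_0-O_1)$ has norm at most 2. Its blocks vanish, except for the arc queries with $f(e)\neq g(e)$. By Lemma \ref{lem:cs} and parts (a) and (b) of Lemma \ref{lem:random},
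\begin{equation}
\label{eq:term1}
\bigl|\Ex\,\bra\chi A_\pi(O_0-O_1)\ket\phi\bigr|\leq2\,\Ex\sum_{e:\,f(e)\neq g(e)}\nrm{Q_e\chi}\,\nrm{Q_e\phi}\leq2\sqrt{\frac2D\cdot\frac1D}\leq\frac3D.
\end{equation}

\subsection{Queries that move pebbles}

We now show that, up to a small error, a query to $g$ performs at most one move of the pebble game.

\begin{lemma}
\label{lem:commutator}
For every $(g,\pi)$, we have $\nrm{[A_\pi,O_1](I-B_\pi)}\leq4/D$.
\end{lemma}

\begin{proof}
On mark queries, $O_1$ is the identity. Consider an arc query $(e,\tau)$ with $e=(j,v,b)$. Let $y=(j-1,v)$ and $z=(j,g(e))$ be the ends of $e$. Let $V_e$ be the unitary that adds $(1,g(e),\nu(z))$ to the answer register. It acts only on that register and on the tag register of $z$.

If $j=1$, the block of $O_1$ is $V_e$ or $I$. If $j\geq2$, it is
\[ I+\Lambda_{y,\tau}(V_e-I). \]
Define an operator $\tilde O$ by replacing each block with $j\geq2$ by
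\begin{equation}
\label{eq:legal}
I+F_y\Lambda_{y,\tau}F_y\,(V_e-I)
\end{equation}
and keeping the other blocks. We have $\Lambda_{y,\tau}-F_y\Lambda_{y,\tau}F_y=E_y\Lambda_{y,\tau}+F_y\Lambda_{y,\tau}E_y$. By \eqref{eq:guess} and $\nrm{V_e-I}\leq2$,
\[ \nrm{O_1-\tilde O}\leq\frac4D. \]

Let $R$ satisfy $|\sigma_\pi(R)|<s$, and apply the block of $\tilde O$ for $(e,\tau)$ to a vector in the range of $\Pi_R$. The operator \eqref{eq:legal} commutes with $F_y$, and it acts as the identity if $y\notin R$. Thus, for every $j$, the result has components only in the ranges of $\Pi_R$ and $\Pi_{R'}$, where $R'=R\triangle\{z\}$. The second component can be nonzero only if $j=1$ or $y\in R$.

Suppose that it is nonzero. If $z$ is not on the hidden path, then $\sigma_\pi(R')=\sigma_\pi(R)$. If $z=(j,v_j)$, then $e=e_j$, because no other arc of $g$ enters $z$. Hence $y=(j-1,v_{j-1})$, and $\sigma_\pi(R')$ is obtained from $\sigma_\pi(R)$ by a move of the pebble game. Both configurations have at most $s$ pebbles, and the move can be reversed. In either case, $\sigma_\pi(R')\in\A$ if and only if $\sigma_\pi(R)\in\A$.

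It follows that $A_\pi\tilde O\,\Pi_R=\tilde OA_\pi\Pi_R$. Summing over $R$ gives $[A_\pi,\tilde O](I-B_\pi)=0$.

Finally, for any projector $A$ and any operator $C$, we have $[A,C]=AC(I-A)-(I-A)CA$. The two terms have orthogonal supports and orthogonal ranges, so
\begin{equation}
\label{eq:comm}
\nrm{[A,C]}\leq\nrm C.
\end{equation}
Taking $C=O_1-\tilde O$ completes the proof.
\end{proof}

The remaining part of the state is small. This is a statement about the run on $f$ alone.

\begin{lemma}
\label{lem:boundary}
We have $\Ex\nrm{B_\pi\phi}^2\leq2/D^2$.
\end{lemma}

\begin{proof}
Each block of $O_0$ acts on at most two tag registers. By induction on the number of queries, $\Pi_R\phi=0$ unless $|R|\leq2t\leq D/(2K)$. Since $\phi$ is determined by $f$,
\[ \Ex\bigl[\nrm{B_\pi\phi}^2\bigm|f\bigr]=\sum_R\nrm{\Pi_R\phi}^2\,\Pr\bigl[|\sigma_\pi(R)|\geq s\bigm|f\bigr]. \]
This is zero if $f$ is not good. Otherwise, apply Lemma \ref{lem:random}(c) with $\rho=1/(2K)$. We have $\rho+2\ell\lambda=1/K$, so the probability in each nonzero term is at most $2(\ell/K)^s\leq2/D^2$.
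\end{proof}

By \eqref{eq:comm}, $\nrm{[A_\pi,O_1]}\leq1$. Hence Lemmas \ref{lem:commutator} and \ref{lem:boundary} give
\begin{equation}
\label{eq:term2}
\bigl|\Ex\,\bra\chi[A_\pi,O_1]\ket\phi\bigr|\leq\frac4D+\Ex\nrm{B_\pi\phi}\leq\frac{4+\sqrt2}D\leq\frac6D.
\end{equation}

\subsection{Queries to the marked node}
\label{sec:mark}

Let $z=(\ell,v_\ell)$. The operators $O_1$ and $O_2$ differ only on the mark queries $(v_\ell,\tau)$. On such a block, $O_1-O_2=(I-X)\Lambda_{z,\tau}$, where $X$ flips the answer bit. No configuration in $\A$ contains $\ell$, so $A_\pi=E_zA_\pi$. By \eqref{eq:guess},
\begin{equation}
\label{eq:term3}
\nrm{(O_1-O_2)A_\pi}\leq\frac2D.
\end{equation}
Applying \eqref{eq:term1}, \eqref{eq:term2} and \eqref{eq:term3} to the three terms of \eqref{eq:split} gives $|W_{t+1}-W_t|\leq11/D$. This proves Lemma \ref{lem:step}. \qed

\section{Proofs for search with path queries}
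\label{sec:path}

\begin{proof}[Proof of Theorem \ref{thm:path}]
{\bf Upper bound.} Classical search can store one path for each name that it has seen and query both extensions of that path. This takes $O(T)$ queries. Grover's search over all words takes $O(2^{n/2})$ queries.

{\bf Hard instances.} We may assume that $N$ is large. Let $\Delta=2^a$ be the least power of two that is at least $\log^4N$. Put
\[ w=\lfloor\log N\rfloor-2a,\qquad D=2^w,\qquad\ell=\lceil w/a\rceil,\qquad\lambda=\frac1{2\ell}. \]
Then $\ell\leq\log N$ and $\Delta^\ell\geq D$, and the assumptions of Lemma \ref{lem:random} hold.

We convert a skeleton into a DAG of out-degree 2, without using tags. The root is the top of a complete binary tree of depth $w$ whose leaves are the nodes of level 0. Each node $(j-1,v)$ is the top of a complete binary tree of depth $a$, whose leaf number $b$ is identified with $(j,f(j,v,b))$. Names are fixed independently of $f$. The depth is $w+\ell a\leq2w+a\leq2\log N\leq n$. The number of vertices is at most $(\ell+2)D\Delta\leq D\Delta^2\leq T$.

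Choose $f$, $\pi$ and $g$ as in Section \ref{sec:hard}. We compare the DAG of $f$, with no marked vertex, to the DAG of $g$, with $(\ell,v_\ell)$ marked.

{\bf Lower bound.} Define $W_t$ as in Section \ref{sec:overview}, but with no tag registers and with $A_\pi=I$. The proof of Lemma \ref{lem:ends} still applies.

For a word $x$, let $C_x$ be the event that its path in the DAG of $f$ traverses an arc on which $f$ and $g$ differ. The paths of $x$ in the two DAGs agree up to the first such arc. Hence we get the same event if we use its path in the DAG of $g$. Each path has at most $\ell$ arcs, so Lemma \ref{lem:random} gives
\[ \Pr[C_x\mid f]\leq\frac{2\ell}D\quad\text{for good }f,\qquad\Pr[C_x\mid g,\pi]\leq\frac\ell D. \]
Outside $C_x$, the word $x$ leads to the same vertex in both DAGs, or to no vertex in either. The answers can then differ only if this vertex is $(\ell,v_\ell)$. In the DAG of $g$, the only word that leads there is $v_0b_1\cdots b_\ell$. Let $C'_x$ be the event that this word equals $x$. Then $\Pr[C'_x\mid f]\leq1/(D\Delta^\ell)\leq1/D^2$.

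The two query operators agree on the block of $x$ unless $C_x$ or $C'_x$ occurs. Applying Lemma \ref{lem:cs} to both families of events, with $\beta=1$ for the second, gives
\[ |W_{t+1}-W_t|\leq2\sqrt{\frac{2\ell}D\cdot\frac\ell D}+\frac2D\leq\frac{5\ell}D. \]
Therefore, the algorithm makes $\Omega(D/\ell)=\Omega(N/\log^9N)$ queries.
\end{proof}

\section{Conclusion}

Quantum walks speed up the exploration of a tree almost quadratically. We have shown that there is no analogous black-box speedup for search that merges repeated states. Once the depth is superlogarithmic in the number of reachable states, classical exploration is optimal up to a subpolynomial factor, both for detecting a marked state and for estimating the number of states.

The following questions remain.
\begin{enumerate}
\item {\bf The exponent at logarithmic depth.} For $n=c\log T$ with a large constant $c$, Theorem \ref{thm:main} gives the lower bound $T^{1-O(1/\log c)}$. The logarithm comes from the number of pebbles needed on a line. What is the true dependence on $c$?
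\item {\bf Graphs with a small vertex set.} Our proof needs a space of names that is much larger than $T$. Thus, it gives no new bound in terms of the total number of vertices, and none for dynamic programming over all $2^n$ subsets. Does directed reachability at polylogarithmic depth remain almost linearly hard for bounded-degree graphs on a known set of $T$ vertices?
\item {\bf Weaker substitutes for a reachability test.} A test for whether a state is reachable restores the quadratic speedup. Which weaker information about the reachable states, of a kind available in concrete dynamic programs, is still enough for it?
\end{enumerate}

\end{document}
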